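# A NONMONOTONE HYBRID METHOD THAT EXCEEDS THE SECANT ORDER AT REGULAR SOLUTIONS OF $C^3$ SYSTEMS

Claude

*Autonomous unpublished manuscript*

Gasparo's hybrid of finite difference Newton iterations and coordinate search is extended by an iteration that fits a polynomial to the function values already computed. Suppose that the system is continuously differentiable, the initial level set of the merit function is compact, and the Jacobian is nonsingular at the critical points in this set. Then the new method converges superlinearly to a solution, using asymptotically one function evaluation per iteration. For $n$ equations of class $C^r$, $2\le r\le\infty$, its R-order per evaluation in exact arithmetic is at least the root $\tau>1$ of $\sum_{0\le l<r}\tau^{-\binom{n+l}{l}}=1$. For $r\ge3$ this exceeds the classical order of the sequential secant method in every dimension. The value of $r$ need not be known, and nothing is assumed about the position of the iterates. Among deterministic methods that use only values of the function, the order is optimal if $r=2$ or $n=1$. In the other cases its logarithm is optimal up to a factor $1+1/n$.

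*Keywords*: Nonlinear systems; hybrid methods; global convergence; secant methods; optimal order

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be a map whose values can be computed but whose Jacobian $J$ is not available. We wish to solve

$$F(x)=0 \tag{1}$$

from a possibly poor initial guess $x_0$, measuring progress by

$$M(x)=\tfrac12\|F(x)\|^2 .$$

When $F$ is expensive, speed should be referred to the number of evaluations of the vector $F(x)$. Let $\hat x_\nu$ be the approximation of a solution $x^*$ that is available after $\nu$ evaluations. The *order per evaluation* is

$$\liminf_{\nu\to\infty}\Big(\log\frac1{\|\hat x_\nu-x^*\|}\Big)^{1/\nu}. \tag{2}$$

The $H$-method of Gasparo [7], which develops [2], combines a finite difference Newton method, the nonmonotone line-search of [9] and coordinate search. Theorem 2.1 of [7] gives convergence to a solution when the initial level set is bounded, contains a finite nonzero number of solutions, and lies in a convex open set where $J$ is continuous and nonsingular. Its proof also uses a uniform bound on the inverses of the difference matrices. For $F\in C^2$, Theorem 2.2 of [7] adds a quadratic rate. Since a Newton iteration takes $n+1$ evaluations, the guaranteed value of (2) is $2^{1/(n+1)}$. Related globalizations have been given for semismooth equations [15], for large systems [10], and for Broyden and multipoint secant updates ([6,13]).

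The highest guaranteed order per evaluation for general systems that I know of belongs to the sequential secant method ([1,20]; see [14, Chapter 11]). It is the positive root of $\tau^{n+1}=\tau^n+1$. The classical proof requires the last $n+1$ iterates to remain uniformly in general position, which the method does not ensure (see also [11]). Polak's globally convergent secant method [16] attains this order per iteration by spending additional evaluations. The orders proved for Brent's secant methods [4] and for Broyden's method [8] are lower when $n\ge2$. For a single equation, interpolation of higher degree gives orders approaching 2 [19], and 2 is optimal [5]. In several variables, degenerate positions of the old points obstruct the corresponding one-step estimates [21].

This paper shows that the obstruction disappears when all the steps are estimated together. For $2\le r\le\infty$, define $\tau_{n,r}>1$ by

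$$\sum_{0\le l<r}\tau_{n,r}^{-N_l}=1,\qquad N_l=\binom{n+l}{l}. \tag{3}$$

Then $\tau_{n,2}$ is the secant order, and $\tau_{n,r}$ increases strictly to $\tau_{n,\infty}$ as $r\to\infty$. We describe a method, called the $HP$-method, which converges to a solution under weaker assumptions than those of [7]. If $F$ is of class $C^r$ near that solution, its order per evaluation is at least $\tau_{n,r}$. To my knowledge, no order above $\tau_{n,2}$ has previously been proved for general systems with $n\ge2$ without hypotheses on the iterates.

Several ingredients are borrowed. Tensor terms of least Frobenius norm fitted to past values go back to Schnabel and Frank [17]. The treatment of coordinate search is the usual lattice argument [18]. The rate follows from two estimates of one determinant. The lower estimate uses an updating identity familiar from recursive least squares [12], and the upper one is in the spirit of the determinant method of Bombieri and Pila [3].

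Section 2 presents the method and proves its convergence and its order. Section 3 bounds the order of every deterministic method and compares the resulting figures. Throughout, $\|\cdot\|$ is the euclidean or the induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,\dots,e_n$ are the coordinate vectors. We write $u^{\otimes l}$ for the $l$-th Kronecker power of $u$, so that $\|u^{\otimes l}\|=\|u\|^l$. Arithmetic is exact.

## 2. THE *HP*-METHOD

The method has three kinds of iterations: Newton-like (*NL*), direct search (*DS*) and polynomial model (*PM*) iterations. The first two are those of [7]. They depend on $\theta\in(0,1)$, on integers $B,q\ge0$ and on the reference value

$$R_k=\max\{M(x_j):\ \max(0,k-q)\le j\le k\}.$$

We recall them as a single procedure.

### *H* Iteration

0. Given $x_k$, $R_k$ and the current difference step $\varepsilon>0$.
1. For $\rho=\varepsilon$ and then for $\rho=-\varepsilon$:
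   - 1.1 Form the matrix $H$ with columns $(F(x_k+\rho e_j)-F(x_k))/\rho$.
   - 1.2 If $H$ is nonsingular, put $d=-H^{-1}F(x_k)$ and look for the least $i\in\{0,\dots,B\}$ with
     $$M(x_k+2^{-i}d)\le(1-2^{-i}\theta)R_k .$$
     If it exists, set $x_{k+1}=x_k+2^{-i}d$ and exit (*NL* iteration).
   - 1.3 If $\min_j M(x_k+\rho e_j)<M(x_k)$, take a minimizing point as $x_{k+1}$ and exit (*DS* iteration).
2. Halve $\varepsilon$ and return to Step 1.

To define the new iteration, let $H$ be the matrix of the latest *NL* iteration. Put $u_j=x_j-x_k$ and $I_k=\{j<k:u_j\ne0\}$. For an integer $s\ge2$, consider the models

$$p(u)=F(x_k)+Hu+\sum_{l=1}^{s-1}C_l\,u^{\otimes l},\qquad C_l\in\mathbb R^{n\times n^l}, \tag{4}$$

of $F(x_k+u)$. Their coefficients are chosen to minimize the strictly convex quadratic function

$$\Phi_s=k^2\|C_1\|_F^2+\frac1{k^2}\sum_{l=2}^{s-1}\|C_l\|_F^2+\frac1{k^2}\sum_{j\in I_k}\frac{\|p(u_j)-F(x_j)\|^2}{\|u_j\|^{2s}} .$$

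Each misfit is thus compared with the size of a Taylor remainder of order $s$.

The matrices $C_l$ need not be formed. Put $\kappa(u,v)=k^{-2}u^Tv+k^2\sum_{l=2}^{s-1}(u^Tv)^l$ and $b_j=F(x_j)-F(x_k)-Hu_j$. Let the vectors $a_j\in\mathbb R^n$ solve the positive definite system

$$\sum_{i\in I_k}\kappa(u_i,u_j)\,a_i+k^2\|u_j\|^{2s}a_j=b_j,\qquad j\in I_k. \tag{5}$$

By the normal equations, the minimizing model is $F(x_k)+Hu+\sum_j\kappa(u_j,u)a_j$, and $\min\Phi_s=\sum_ja_j^Tb_j$.

### *PM* Iteration

0. Given $H$, the iterates $x_0,\dots,x_k$ and their function values.
1. Find the largest $s\in\{2,\dots,k\}$ with $\min\Phi_s\le1$, and let $p$ be the minimizing model. If there is none, set $s=2$ and $p(u)=F(x_k)+Hu$.
2. Starting from $u=0$, apply $1+\lceil\log_2s\rceil$ Newton steps to $p(u)=0$. Call the result $d_k$.
3. If these steps are defined and
   $$\|d_k\|\le2\|H^{-1}F(x_k)\|,\qquad\|F(x_k+d_k)\|\le\tfrac12\|F(x_k)\|, \tag{6}$$
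   set $x_{k+1}=x_k+d_k$. Otherwise declare failure.

This procedure takes at most one evaluation of $F$ and a number of arithmetic operations polynomial in $n$ and $k$. In both cases of Step 1,

$$\|C_1\|_F\le1/k,\qquad\|C_l\|_F\le k\quad(l\ge2). \tag{7}$$

### *HP*-method

0. Given $x_0$, $\varepsilon>0$, $\theta$, $B$, $q$.
1. For $k=0,1,\dots$, as long as $F(x_k)\neq0$:
   - 1.1 If $k\ge3$ is not a power of two and iteration $k-1$ was of type *NL* or *PM*, try a *PM* iteration.
   - 1.2 If it was not tried or has failed, perform an *H* iteration.
   - 1.3 If iteration $k$ was of type *NL* or *PM*, replace $\varepsilon$ by $\min\{\varepsilon,\|x_{k+1}-x_k\|,\|F(x_{k+1})\|\}$.

Without Step 1.1 this is the $H$-method. The powers of two force an occasional renewal of $H$.

We make the following assumptions:

B1) the level set $\mathcal L=\{x:M(x)\le M(x_0)\}$ is compact, and $F$ is continuously differentiable on an open set containing it;

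B2) $J(x)$ is nonsingular at every $x\in\mathcal L$ with $\nabla M(x)=0$.

Since $\nabla M=J^TF$, assumption B2) says that the critical points in $\mathcal L$ are regular solutions of (1). The Jacobian may be singular elsewhere. Both assumptions hold in the setting of [7], where the closedness of $\mathcal L$, automatic for continuous $F$, is also used.

Below, $f_k=\|F(x_k)\|$. Constants in $O(\cdot)$ may depend on the problem and on the run, but not on $k$.

**THEOREM 2.1** *Under B1) and B2), the $HP$-method is well defined. Either it stops at a solution of (1), or $\{x_k\}$ converges Q-superlinearly to a solution $x^*$. In the second case, for all large $k$, iteration $k$ is an NL iteration with unit step if $k$ is a power of two, and a PM iteration otherwise. The first $k$ iterations use $k+O(\log k)$ evaluations of $F$.*

*Proof* (a) *The residuals tend to zero.* If $x_k\in\mathcal L$ and $f_k>0$, then $\nabla M(x_k)\ne0$. For small $\varepsilon$, one of the points $x_k\pm\varepsilon e_j$ therefore reduces $M$, and the *H* iteration terminates.

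Put $\gamma=\max\{1-2^{-B}\theta,\,1/4\}<1$. An *NL* or *PM* iteration gives $M(x_{k+1})\le\gamma R_k$, and a *DS* iteration gives $M(x_{k+1})<M(x_k)$. Hence $\{R_k\}$ is nonincreasing, the iterates stay in $\mathcal L$, and the method is well defined. Assume from now on that it does not stop.

If iteration $k$ is of type *NL* or *PM*, induction on $j$ gives $M(x_j)\le\gamma R_k$ for all $j>k$. Thus $R_{k+q+1}\le\gamma R_k$. If there are infinitely many such iterations, then $f_k\to0$, and $\varepsilon\to0$ by Step 1.3 of the method.

Otherwise all late iterations are of type *DS*. While $\varepsilon$ is constant, they visit distinct points of a translated lattice inside the compact set $\mathcal L$. So $\varepsilon$ is halved infinitely often and tends to zero. At each halving, $M(x_k\pm\varepsilon e_j)\ge M(x_k)$ for all $j$. By the mean value theorem, any cluster point of these iterates is critical, and hence is a solution. Since $M(x_k)$ is eventually decreasing, we again obtain $f_k\to0$.

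(b) *The iterates converge.* The solutions in $\mathcal L$ are regular, hence isolated and finite in number. Let $x_k^*$ be one nearest to $x_k$. By (a), $\|x_k-x_k^*\|\to0$ and $\varepsilon\to0$. The first matrix formed in an *H* iteration therefore satisfies $\|H-J(x_k^*)\|\to0$. Consequently

$$\|H^{-1}\|=O(1),\qquad\|d\|=O(f_k),\qquad\|F(x_k+d)\|=o(f_k).$$

Every late *H* iteration is thus an *NL* iteration with unit step, accepted at the first attempt and costing $n+1$ evaluations.

Suppose that a *PM* iteration is tried at index $k$, with the matrix formed at index $k'$. All iterations strictly between $k'$ and $k$ are of type *PM*. So $(k',k]$ contains no power of two, and

$$k'>k/2. \tag{8}$$

In particular, $\|H^{-1}\|=O(1)$ in *PM* iterations too. By (6), all late iterations satisfy $\|x_{k+1}-x_k\|=O(f_k)$ and $f_{k+1}\le f_k/2$. Hence $x_k$ converges to a solution $x^*$. Writing $t_k=\|x_k-x^*\|$, we have

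$$f_k=O(2^{-k}),\qquad t_k=O(f_k),\qquad f_k=O(t_k),\qquad H\to J(x^*). \tag{9}$$

(c) *Late PM iterations succeed.* By (7) and (9), $Dp(0)=H+C_1\to J(x^*)$. For $\|u\|\le1/2$,

$$\|D^2p(u)\|\le k\sum_{l\ge2}l(l-1)2^{2-l}=16k .$$

Let $\beta=2\|J(x^*)^{-1}\|$. Since $kf_k\to0$, for large $k$ we have $\|Dp(u)^{-1}\|\le\beta$ on the ball $\|u\|\le2\beta f_k$. Starting from $\|p(0)\|=f_k$, induction shows that the Newton iterates stay in this ball and that each step $u\mapsto u^+$ satisfies

$$\|u^+-u\|\le\beta\|p(u)\|,\qquad\|p(u^+)\|\le8\beta^2k\,\|p(u)\|^2\le\tfrac12\|p(u)\| .$$

For large $k$, both $8\beta^2k\ge1$ and $(8\beta^2k)^2f_k\le1$. The prescribed number of steps then gives

$$\|d_k\|\le2\beta f_k,\qquad\|p(d_k)\|\le(8\beta^2kf_k)^{2s}\le f_k^{\,s}. \tag{10}$$

By (4), (7) and (10),

$$F(x_k)+Hd_k=p(d_k)+O(f_k/k)+O(kf_k^2)=o(f_k).$$

Since $H\to J(x^*)$ and $J$ is continuous, it follows that $d_k=-H^{-1}F(x_k)+o(f_k)$ and $F(x_k+d_k)=o(f_k)$. Both tests in (6) are passed.

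The late iterations therefore have the stated types, and the count of evaluations follows. Moreover $f_{k+1}=o(f_k)$, so $t_{k+1}=o(t_k)$ by (9). □

Parts (a) and (b) also apply when Step 1.1 is omitted. So the convergence theorem for the $H$-method itself holds under B1) and B2).

The order of convergence rests on a lemma about sequences of points. The norm of a polynomial will mean the euclidean norm of its vector of coefficients.

**LEMMA 2.1** *Let $2\le r<\infty$ and $b>0$. Let $y_1,y_2,\ldots\in\mathbb R^n$ have norms $\eta_m>0$ with $\eta_1\le1/2$ and $\eta_{m+1}\le\eta_m/2$. Suppose that for every $m$ there is a real polynomial $g_m$ of degree less than $r$ such that*

$$\|g_m\|\le(m+1)^b,\qquad|g_m(y_i)|\le(m+1)^b\eta_i^{\,r}\quad(i<m),\qquad|g_m(y_m)|\ge\eta_m. \tag{11}$$

*Then $\liminf_{m\to\infty}(\log1/\eta_m)^{1/m}\ge\tau_{n,r}$.*

*Proof* Put $L_m=\log(1/\eta_m)$ and $S_m=L_1+\dots+L_m$, with $L_m=S_m=0$ for $m\le0$. There are $N_l$ monomials of degree at most $l$. Let $N=N_{r-1}$ and $v_i=(y_i^\alpha)_{|\alpha|<r}\in\mathbb R^N$, and define

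$$A_m=I+\sum_{i=1}^m\eta_i^{-2r}v_iv_i^T .$$

We first bound $\det A_m$ from below. Identify $g_m$ with its coefficient vector. By (11), $g_m^TA_{m-1}g_m\le(m+1)^{2b+1}$. The Cauchy–Schwarz inequality gives

$$\eta_m^2\le(g_m^Tv_m)^2\le(m+1)^{2b+1}\,v_m^TA_{m-1}^{-1}v_m .$$

Therefore

$$\frac{\det A_m}{\det A_{m-1}}=1+\eta_m^{-2r}v_m^TA_{m-1}^{-1}v_m\ge\frac{\eta_m^{2-2r}}{(m+1)^{2b+1}} .$$

Multiplying these inequalities, we get

$$\tfrac12\log\det A_m\ge(r-1)S_m-O(m\log m). \tag{12}$$

For an upper bound, write $A_m=X^TX$. The rows of $X$ are the $N$ unit rows, numbered $1-N,\dots,0$, followed by the rows $\eta_i^{-r}v_i^T$, $1\le i\le m$. The entry in row $i$ and column $\alpha$ has modulus at most $\exp((r-|\alpha|)L_i)$.

A term in the expansion of an $N\times N$ minor of $X$ assigns distinct rows $i(\alpha)$ to the columns. The logarithm of its modulus is at most

$$\sum_{|\alpha|<r}(r-|\alpha|)L_{i(\alpha)}=\sum_{l=0}^{r-1}\ \sum_{|\alpha|\le l}L_{i(\alpha)}\le\sum_{l=0}^{r-1}(S_m-S_{m-N_l}).$$

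The inequality holds because $\{L_i\}$ is nondecreasing and the inner sum involves $N_l$ distinct indices not exceeding $m$. There are $\binom{m+N}{N}$ minors, each with $N!$ terms. The Cauchy–Binet formula thus yields

$$\tfrac12\log\det A_m\le rS_m-\sum_{l=0}^{r-1}S_{m-N_l}+O(\log m). \tag{13}$$

Comparison of (12) and (13) gives

$$S_m\ge\sum_{l=0}^{r-1}S_{m-N_l}-O(m\log m). \tag{14}$$

Put $U_m=S_m-m^{3/2}$. Since $L_m\ge m\log2$, we have $U_m>0$ for large $m$. Also

$$\sum_{l=0}^{r-1}(m-N_l)^{3/2}-m^{3/2}\sim(r-1)m^{3/2},$$

which dominates the error term in (14). Hence $U_m\ge\sum_{l<r}U_{m-N_l}$ for large $m$. Choose $c>0$ so that $U_m\ge c\,\tau_{n,r}^m$ for $N$ consecutive large indices. By (3) and induction, this inequality holds for all later indices. Finally, $L_m\ge S_m/m\ge c\,\tau_{n,r}^m/m$. □

**THEOREM 2.2** *Let B1) and B2) hold, and let the $HP$-method generate an infinite sequence with limit $x^*$. If $F$ is of class $C^r$ near $x^*$, where $2\le r\le\infty$, then*

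$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}\ge\tau_{n,r}.$$

*The order per evaluation is also at least $\tau_{n,r}$. In particular, as $\delta\to0$, an error at most $\delta$ is reached within $(1+o(1))\log\log(1/\delta)/\log\tau_{n,r}$ evaluations.*

*Proof* The method does not depend on $r$, and $\tau_{n,r}\to\tau_{n,\infty}$. So it suffices to treat finite $r$.

(a) *Late PM iterations select $s\ge r$.* The matrix $H$ was formed at an index $k'>k/2$, by (8). For large $k$, the difference step used there was at most $f_{k'}$. Since $J$ is Lipschitz near $x^*$, (9) gives $\|H-J(x_k)\|=O(2^{-k/2})$.

The Taylor polynomial of $F$ at $x_k$ of degree $r-1$ has the form (4) with $s=r$, with $C_1=J(x_k)-H$, and with bounded $C_2,\dots,C_{r-1}$. Its misfit at $x_j$ is $O(\|u_j\|^r)$, uniformly in $j<k$. For iterates in a fixed small ball around $x^*$, this is Taylor's theorem. For the finitely many others, it holds because $\|u_j\|$ stays away from zero. Hence

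$$\min\Phi_r=O(k^22^{-k})+O(k^{-2})+O(k^{-1})\to0 .$$

For large $k$, the selected model therefore has $s\ge r$ and $\Phi_s\le1$. Since also $p(0)=F(x_k)$, we obtain

$$\|p(u_j)-F(x_j)\|\le k\|u_j\|^s\qquad(j\le k). \tag{15}$$

(b) *The model errors supply the polynomials of the lemma.* Fix $k_0$ so large that $t_{k_0}\le1/4$, that $F$ is $C^r$ on a neighbourhood of the closed ball of radius $t_{k_0}$ around $x^*$, and that $t_{j+1}\le t_j/2$ and $f_j\le1$ for $j\ge k_0$. For a *PM* iteration with large index $k$, define

$$G(y)=F(x^*+y)-p(x^*+y-x_k)+p(d_k),\qquad\|y\|\le t_{k_0}.$$

The argument of $p$ has norm at most $1/2$. By (7) and the convergence of $\sum_ll^r2^{-l}$, the derivatives of $G$ of orders $0,\dots,r$ are $O(k)$, whatever the value of $s$. Let $T$ be the Taylor polynomial of $G$ at $0$ of degree $r-1$. Its coefficients are $O(k)$, and

$$\|G(y)-T(y)\|=O(k)\|y\|^r. \tag{16}$$

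For $k_0\le j\le k$ we have $\|u_j\|\le2t_j\le1$ and $f_k=O(t_j)$. Thus (10), (15), (16) and $s\ge r$ give

$$\|T(x_j-x^*)\|=O(k)\,t_j^{\,r}.$$

On the other hand, $G(x_{k+1}-x^*)=F(x_{k+1})$. By (9), $f_{k+1}$ is at least a constant multiple of $t_{k+1}$, and $kt_{k+1}^{r-1}\to0$. So (16) shows that, for some $c>0$ and all large $k$,

$$\|T(x_{k+1}-x^*)\|\ge c\,t_{k+1}.$$

Take a component of $T$ of largest modulus at this point and multiply it by $\sqrt n/c$. The resulting polynomial $g$ has degree less than $r$ and satisfies

$$\|g\|=O(k),\qquad|g(x_j-x^*)|=O(k)\,t_j^{\,r}\quad(k_0\le j\le k),\qquad|g(x_{k+1}-x^*)|\ge t_{k+1}. \tag{17}$$

(c) *Conclusion.* Starting from a sufficiently large index, list the vectors $x_{k+1}-x^*$ produced by *PM* iterations as $y_1,y_2,\dots$. By Theorem 2.1, $y_m$ comes from an iteration with index $k=m+O(\log(m+1))$. Hence (17) implies (11) for a suitable $b$, and Lemma 2.1 applies. Since $\{t_k\}$ is eventually decreasing and only $O(\log k)$ of the first $k$ iterates were omitted, the first assertion follows. The others follow from the count of evaluations in Theorem 2.1. □

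The method also takes advantage of linear equations without being told about them. Suppose that $WF$ is affine for some matrix $W$ of rank $n-n'$, where $n'\ge1$. Then $Wb_j=0$ in (5), so $Wa_j=0$ and $Wp(u)=WF(x_k+u)$. A Newton step solves these affine equations exactly. The vectors $y_m$ therefore lie in the $n'$-dimensional space $\ker WJ(x^*)$. Applying Lemma 2.1 in this space, we may replace $\tau_{n,r}$ by $\tau_{n',r}$ in Theorem 2.2.

## 3. EFFICIENCY COMPARISONS

We now compare the $HP$-method with all possible deterministic competitors. By a *deterministic method* we mean any rule which, for each $k\ge1$, uses the values $F(z_1),\dots,F(z_{k-1})$ to produce an approximation $\hat x_{k-1}$ and the next evaluation point $z_k$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last output.

For $2\le r\le\infty$, define $\sigma_{n,r}>1$ by

$$\sum_{0\le l<r}\sigma_{n,r}^{-(1+ln)}=1. \tag{18}$$

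The next proof follows the idea, used for one equation in [5], of moving the solution by perturbations that vanish at all the points already evaluated.

**THEOREM 3.1** *Let $2\le r\le\infty$ and $\sigma=\sigma_{n,r}$. There is $a>0$ with the following property. For every deterministic method there is a map $F\in C^r(\mathbb R^n,\mathbb R^n)$, real analytic if $r=\infty$, with $\|J(x)-I\|\le1/2$ for all $x$, whose unique zero $x^*$ satisfies*

$$\|\hat x_{k-1}-x^*\|\ge\exp(-ak\sigma^k)\qquad(k\ge1).$$

*This map satisfies B1) and B2) for every $x_0$, and the order per evaluation of the method on it is at most $\sigma_{n,r}$.*

*Proof* Put $\delta_k=\exp(-ak\sigma^k)$ for $k\ge1$ and $\delta_k=1$ for $k\le0$. We take $a\ge\log5$, so that $\delta_{k+1}\le\delta_k/5$ for $k\ge0$. By (18),

$$\prod_{0\le l<r}\delta_{k-1-ln}\ge\exp(-a(k-1)\sigma^k)=\delta_k\exp(a\sigma^k). \tag{19}$$

Starting from $F_0(x)=x$ and $\xi_0=0$, we construct maps $F_k$ and points $\xi_k$ with $F_k(\xi_k)=0$ and $\|DF_k-I\|\le1/2$. The $k$-th evaluation is answered by $F_k(z_k)$.

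Suppose that $k-1$ answers have been given, so that $\hat x_{k-1}$ and $z_k$ are known. Choose an affine function $\ell_k$ with unit gradient that vanishes at the points $z_j$ with $\max(1,k-n+1)\le j\le k$. This is possible because there are at most $n$ of them. Among the three points $\xi_{k-1}+4i\delta_k\nabla\ell_k$, $i=-1,0,1$, choose $\xi_k$ such that

$$|\ell_k(\xi_k)|\ge2\delta_k,\qquad\|\xi_k-\hat x_{k-1}\|\ge2\delta_k .$$

Each of the two conditions excludes at most one point. For $1\le j\le k$ we have $\|\xi_k-\xi_j\|\le4\sum_{i>j}\delta_i\le\delta_j$. Since $\ell_j(z_j)=0$, it follows that

$$|\ell_j(\xi_k)|\ge\delta_j,\qquad\|\xi_k-z_j\|\ge\delta_j,\qquad\|\xi_k-\hat x_{j-1}\|\ge\delta_j. \tag{20}$$

We next define a scalar function $h_k$ that vanishes at $z_1,\dots,z_{k-1}$. In the products below, factors involving an $\ell_j$ with $j\le0$ are omitted.

If $r=\infty$, put

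$$h_k(x)=\prod_{l\ge0}\tanh\ell_{k-1-ln}(x).$$

Each earlier evaluation point is a zero of one of the factors. The function $h_k$ is holomorphic and bounded by 1 on the complex tube $\|\operatorname{Im}x\|<\pi/4$. By Cauchy's estimate, its gradient on $\mathbb R^n$ is bounded by a constant $c$ independent of $k$.

If $r<\infty$, fix $\chi\in C^\infty(\mathbb R^n)$ with $\chi(0)=1$ and $\chi(x)=0$ for $\|x\|\ge1$. Put $\rho=\delta_{k-1-(r-1)n}\le1$ and

$$h_k(x)=\rho^r\,\chi\Big(\frac{x-\xi_k}{\rho}\Big)\prod_{l=0}^{r-2}\tanh\frac{\ell_{k-1-ln}(x)}{\rho}.$$

Note that $\rho=1$ whenever a factor is omitted. The product vanishes at the points $z_j$ with $k-(r-1)n\le j<k$. The cutoff vanishes at the older points, by (20). The derivatives of $h_k$ of orders $0,\dots,r$ are bounded by a constant $c$ that depends only on $n$, $r$ and $\chi$.

In both cases, (19), (20) and the inequality $\tanh t\ge t/2$ on $[0,1]$ give

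$$|h_k(\xi_k)|\ge2^{-k}\prod_{0\le l<r}\delta_{k-1-ln}\ge2^{-k}\delta_k\exp(a\sigma^k).$$

Define

$$F_k=F_{k-1}+h_kw_k,\qquad w_k=-F_{k-1}(\xi_k)/h_k(\xi_k).$$

Then $F_k(\xi_k)=0$, and the earlier answers are unchanged. Since $\|F_{k-1}(\xi_k)\|\le\frac32\|\xi_k-\xi_{k-1}\|\le6\delta_k$, we have

$$\|w_k\|\le6\cdot2^k\exp(-a\sigma^k).$$

Fix $a$ at the outset so large that $6c\sum_{k\ge1}2^k\exp(-a\sigma^k)\le1/2$. Then $\|DF_k-I\|\le1/2$, which completes the induction.

The maps $F_k$ converge to a map $F$. The convergence is uniform together with the derivatives up to order $r$ if $r<\infty$, and uniform on the complex tube if $r=\infty$. So $F$ has the stated smoothness and $\|J-I\|\le1/2$. This bound gives $\|F(x)-F(x')\|\ge\|x-x'\|/2$, and B1), B2) and the uniqueness of the zero follow. The zero is $x^*=\lim\xi_k$. Since $F(z_k)=F_k(z_k)$ for all $k$, the method applied to $F$ produces exactly the points considered above. The last inequality in (20) gives $\|x^*-\hat x_{j-1}\|\ge\delta_j$ for every $j\ge1$. □

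**COROLLARY 3.1** *Let $2\le r\le\infty$. Let $\omega_{n,r}$ be the supremum of the orders per evaluation that a deterministic method can guarantee on all $C^r$ systems satisfying B1) and B2). Then*

$$\tau_{n,r}\le\omega_{n,r}\le\sigma_{n,r}<\tau_{n,r}^{\,1+1/n}.$$

*If $r=2$ or $n=1$, then $\omega_{n,r}=\tau_{n,r}$.*

*Proof* The first two inequalities are Theorems 2.2 and 3.1. Next, $\sigma_{n,r}\le\sigma_{n,\infty}$, and summing (18) shows that $\sigma_{n,\infty}$ solves $\sigma^{-1}+\sigma^{-n}=1$. For $\lambda=\tau_{n,2}^{1+1/n}$,

$$\lambda^{-1}+\lambda^{-n}<\tau_{n,2}^{-1}+\tau_{n,2}^{-(n+1)}=1 .$$

Hence $\sigma_{n,\infty}<\lambda\le\tau_{n,r}^{1+1/n}$. Finally, $N_l=1+ln$ when $l\le1$ or $n=1$. So (3) and (18) coincide if $r=2$ or $n=1$. □

Table I lists rounded values of these orders. The column $\tau_{n,2}$ is both the conditional order of the secant method and the optimal order on $C^2$ systems. The last column bounds every deterministic method, even on analytic systems.

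TABLE I Orders per Evaluation

| $n$ | $H$-method, $2^{1/(n+1)}$ | $\tau_{n,2}$ | $\tau_{n,3}$ | $\tau_{n,\infty}$ | $\sigma_{n,\infty}$ |
|---|---|---|---|---|---|
| 1 | 1.414 | 1.618 | 1.839 | 2 | 2 |
| 2 | 1.260 | 1.466 | 1.538 | 1.550 | 1.618 |
| 3 | 1.189 | 1.380 | 1.406 | 1.407 | 1.466 |
| 5 | 1.122 | 1.285 | 1.288 | 1.288 | 1.325 |

As $n\to\infty$, we have $\log\tau_{n,2}\sim(\log n)/n$. The asymptotic bound on the number of evaluations is thus smaller than the one that follows from [7] by a factor of about $\log_2n$. The further gain over the secant order decreases quickly with $n$. Corollary 3.1 shows that no deterministic method can make that gain large.

## 4. CONCLUSIONS AND PERSPECTIVES

Adding polynomial model iterations to the $H$-method preserves its global convergence, which we have proved under the weaker assumptions B1) and B2). Under the $C^2$ hypothesis of [7], the new method has the best order per evaluation that a deterministic method can guarantee. Each further derivative of $F$ raises the guaranteed order, with no change in the algorithm and no control of the geometry of the iterates.

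For $n\ge2$ and $r\ge3$, I have not determined the optimal order. It lies between $\tau_{n,r}$ and $\sigma_{n,r}$. The proof of Theorem 3.1 uses only products of functions that vanish on hyperplanes, and hypersurfaces of higher degree may give a better bound.

The results are asymptotic and assume exact function values, and no numerical experiments are reported. The effect of rounding errors on (5), and versions that keep only a limited number of old points, remain to be studied.

## *References*

[1] Barnes, J. G. P. (1965). An algorithm for solving non-linear equations based on the secant method. *Computer J.*, **8**, 66–72.

[2] Bellavia, S., Gasparo, M. G. and Macconi, M. (1996). A Switching-Method for nonlinear systems. *J. Comput. Appl. Math.*, **71**, 83–93.

[3] Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.*, **59**, 337–357.

[4] Brent, R. P. (1973). Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, **10**, 327–344.

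[5] Brent, R. P., Winograd, S. and Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numer. Math.*, **20**, 327–341.

[6] Burdakov, O. and Kamandi, A. (2017). Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations. arXiv:1712.01142.

[7] Gasparo, M. G. (2000). A nonmonotone hybrid method for nonlinear systems. *Optim. Methods Softw.*, **13**, 79–94.

[8] Gay, D. M. (1979). Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, **16**, 623–630.

[9] Grippo, L., Lampariello, F. and Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, **23**, 707–716.

[10] Grippo, L. and Sciandrone, M. (2007). Nonmonotone derivative-free methods for nonlinear equations. *Comput. Optim. Appl.*, **37**, 297–328.

[11] Jankowska, J. (1979). Theory of multivariate secant methods. *SIAM J. Numer. Anal.*, **16**, 547–562.

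[12] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, **10**, 154–166.

[13] Li, D.-H. and Fukushima, M. (2000). A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optim. Methods Softw.*, **13**, 181–201.

[14] Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York.

[15] Pieraccini, S. (2002). Hybrid Newton-type method for a class of semismooth equations. *J. Optim. Theory Appl.*, **112**, 381–402.

[16] Polak, E. (1974). A globally converging secant method with applications to boundary value problems. *SIAM J. Numer. Anal.*, **11**, 529–537.

[17] Schnabel, R. B. and Frank, P. D. (1984). Tensor methods for nonlinear equations. *SIAM J. Numer. Anal.*, **21**, 815–843.

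[18] Torczon, V. (1997). On the convergence of pattern search algorithms. *SIAM J. Optim.*, **7**, 1–25.

[19] Traub, J. F. (1964). *Iterative Methods for the Solution of Equations*. Prentice-Hall, Englewood Cliffs, NJ.

[20] Wolfe, P. (1959). The secant method for simultaneous nonlinear equations. *Comm. ACM*, **2**(12), 12–13.

[21] Woźniakowski, H. (1974). Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.*, **11**, 934–949.
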